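\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\decode}{\mathsf{decode}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\Bin}{\mathsf{Bin}}
\newcommand{\cl}{\mathrm{cl}}

\begin{document}

\title{The trade-off between stages and tests in complex group testing with disjoint complexes and its application to partition matroids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Stages and tests in complex group testing}
\institute{}
\maketitle

\begin{abstract}
In generalized complex group testing, a population of $n$ items hides several sets, called positive complexes, with at most $d$ items in total. Each complex has a threshold of at most $u$, and a test is positive when it reaches the threshold of some complex. For $u\le d/2$, the non-adaptive scheme of Bui, Kuribayashi, Cheraghchi and Echizen uses $\binom du\poly(d,\ln n)$ tests. We ask how far this number can be lowered with $k$ stages of testing. If complexes may overlap, only a polynomial factor can be saved.

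For pairwise disjoint complexes, we determine the logarithm of the optimal number of tests to within a constant factor for all $n,d,u,k$. We also find the leading constant in two regimes. When $n\le2^d$, the optimum is $\binom du^{(1+o(1))/k}$ for fixed $k$ and $1\ll u\ll d$. It is $\exp((\pi^2/4+o(1))d/k^3)$ for unrestricted thresholds and $1\ll k\ll(d/\ln d)^{1/3}$. As applications, with a sufficiently large polynomial number of queries, finding a basis of a partition matroid on $d$ elements takes $\Theta((d/\ln d)^{1/3})$ rounds, and learning a hypermatching on $d$ vertices takes $\Theta(\ln d)$ rounds.
\end{abstract}

\section{Introduction}

Group testing~\cite{dorfman} locates a few defective items among $n$ items by testing pools. In the original model, one defective item makes a pool positive. In threshold group testing~\cite{damaschke}, a prescribed number of them is needed. In classical complex group testing (CCmplxGT)~\cite{torney}, there are several hidden sets, the \emph{positive complexes}, and a pool is positive when it contains one of them entirely. Generalized complex group testing (GCmplxGT)~\cite{bkce} combines the last two models. Each complex $D_a$ has its own threshold $u_a$, and a pool is positive when it contains at least $u_a$ items of some $D_a$.

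A scheme has $k$ \emph{stages} if its tests form $k$ batches, each chosen after the outcomes of the earlier batches are known. A scheme with one stage is non-adaptive.

Bui et al.~\cite{bkce} designed a non-adaptive scheme for at most $d$ defective items and thresholds at most $u$. For $u\le d/2$, it uses $\binom du\poly(d,\ln n)$ tests. The exponential factor comes from a generalized disjunct matrix~\cite{cfh}, and it dominates the cost unless $u$ is small. Two simple examples in Section~\ref{sec:def} show that this factor is unavoidable with one stage, and also with any number of stages when two complexes may overlap. We study what remains, namely pairwise disjoint complexes and several stages. In the genetic application of~\cite{bkce}, this is the case in which no gene belongs to two complexes.

\subsection{Contributions}

Let $t_k$ be the optimal number of tests for identifying disjoint complexes in $k$ stages. Put
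\begin{equation}\label{eq:Phi}
\psi(x)=e^{-x}-1+x,\quad v=\min\Big\{u,\frac dk\Big\},\quad \lambda=\ln\frac{ed}{vk},\quad \Phi=v\,\psi\Big(\frac\lambda k\Big).
\end{equation}
Our main result is that $\ln t_k=\Theta(\Phi+\ln(d\ln n))$ for all values of the parameters (Corollary~\ref{cor:gen}). The trade-off has three regimes:
\[
\Phi=\begin{cases}
\Theta(u\lambda/k)&\text{if } k\le\lambda,\\
\Theta(u\lambda^2/k^2)&\text{if } \lambda\le k\le d/u,\\
\Theta(d/k^3)&\text{if } k\ge d/u.
\end{cases}
\]
When $\Phi\gg\ln(d\ln n)$, we obtain leading constants as well. If $uk\ll d$, then $\ln t_k\sim\Phi$. If $uk\ge d$ and $k\to\infty$, then $\ln t_k\sim\pi^2d/(4k^3)$.

Stages are much more effective in CCmplxGT. For disjoint complexes of size at most $r$, put
\begin{equation}\label{eq:E}
E=\frac{r\ln(ed/r)}{\ln(ed)}.
\end{equation}
For $n\le2^d$, the optimum is then $d^{\Theta(E^{1/k})}$ (Corollary~\ref{cor:cl}). Thus $k$ stages take the $k$th root of the exponent of $d$ in the classical model, but divide it by at most $O(k^3)$ in the generalized model.

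Both results come from one quantity $L_k(D)$, attached to each family $D$ of disjoint complexes. We prove that $e^{L_k(D)}$ is, up to a factor $\poly(d,\ln n)$, the number of tests needed for the relabelings of $D$ and of its subfamilies. We then estimate the maximum of $L_k(D)$.

The upper bounds are attained by a deterministic scheme with decoding time $t_k\cdot\poly(d,\ln n)$. One of its matrices is obtained by the probabilistic method. The lower bounds hold even for randomized schemes and error-free outcomes. We do not optimize polynomial factors, and we do not determine the leading constant outside the two cases above.

\subsection{Comparison}

Table~\ref{tbl} compares our results with the best earlier bounds known to us. The closest work concerns parallel algorithms for matroids, and we use two ideas from it. Karp, Upfal and Wigderson~\cite{kuw} proved their lower bound by showing that a randomly labeled partition matroid reveals one part per round. Theorem~\ref{thm:lower} is a general form of their argument. Khanna, Putterman and Song~\cite{kps} repeatedly remove the parts that produce the first circuit in a random order, and they measure progress by the median length of the first dependent prefix. Our peeling process and the numbers $\alpha_i$ in Appendix~\ref{app:upper} follow them. Our two-level measurement matrix is adapted from~\cite{bkce}, and a similar product appears in~\cite{abm}.

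What is new is that the two ideas are matched family by family, and that the resulting quantity is evaluated for every threshold bound and every number of stages. Trade-offs for learning a partition from pair queries, such as~\cite{cds}, concern the polynomial factors that we ignore.

\begin{table}[t]
\caption{Comparison with earlier work. Here $C$ is a sufficiently large constant. The entries for~\cite{bkce} assume $u,r\le d/2$.}\label{tbl}
\centering\small
\begin{tabular}{|l|l|c|c|}
\hline
Problem&Reference&Stages&Tests\\ \hline
GCmplxGT&Bui et al.~\cite{bkce}&1&$\binom du\poly(d,\ln n)$\\
(disjoint)&\textbf{Corollary~\ref{cor:gen}}&$k$&$e^{\Theta(\Phi+\ln(d\ln n))}$\\ \hline
CCmplxGT&Bui et al.~\cite{bkce}&1&$\binom dr\poly(d,\ln n)$\\
(disjoint)&\textbf{Corollary~\ref{cor:cl}}&$k$&$e^{\Theta(E^{1/k}\ln d+\ln(d\ln n))}$\\ \hline
Basis of a&Karp et al.~\cite{kuw}&$\Omega((d/\ln d)^{1/3})$&$\poly(d)$\\
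partition&Khanna et al.~\cite{kps}&$d^{1/3}\poly(\ln d)$&$\poly(d)$\\
matroid&\textbf{Corollary~\ref{cor:mat}}&$\Theta((d/\ln d)^{1/3})$&$d^C$\\ \hline
Learning a&Balkanski et al.~\cite{bhw}&$\Omega(\ln\ln d)$, $O(\ln^3d)$&$\poly(d)$\\
hypermatching&\textbf{Corollary~\ref{cor:poly}}&$\Theta(\ln d)$&$d^C$\\ \hline
\end{tabular}
\end{table}

\subsection{Applications}

\subsubsection{Partition matroids}
For disjoint complexes, the negative pools are the independent sets of a partition matroid with capacities $u_a-1$. Every partition matroid arises in this way, and a test is an independence query. The number of rounds needed to find a basis with polynomially many queries was known up to polylogarithmic factors~\cite{kuw,kps}. Corollary~\ref{cor:mat} removes these factors. It also shows that with $T$ queries per round, where $\ln d\ll\ln T\ll d$, the optimal number of rounds is asymptotic to $(\pi^2d/(4\ln T))^{1/3}$.

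\subsubsection{Learning a hidden hypermatching}
CCmplxGT with disjoint complexes and $n=d=r$ is the problem of learning a hypermatching from edge-detecting queries. Balkanski, Hanguir and Wang~\cite{bhw} gave an algorithm with $O(\ln^3d)$ rounds and nearly linearly many queries. They also showed that polynomially many queries require $\Omega(\ln\ln d)$ rounds. Corollary~\ref{cor:poly} raises this lower bound to $\Omega(\ln d)$, which is optimal for large polynomial budgets. Like theirs, our example has layers of edges of increasing size.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}

Throughout, $2\le d\le n$, $1\le u,r\le d$ and $k\ge1$ are integers, and $[n]=\{1,\dots,n\}$. Implied constants are absolute unless stated otherwise. We write $f\ll g$ for $f/g\to0$ and $f\sim g$ for $f/g\to1$. A row of a binary matrix is identified with its support. For $p\in[0,1]$, let $\varphi(p)=\arcsin\sqrt p$. Note that $\varphi(p)\le\frac\pi2\sqrt p$.

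On $[0,\infty)$, the function $\psi$ is increasing and convex, and $\psi(0)=0$. Moreover, $\sqrt\psi$ is concave, because $2\psi\psi''\le(\psi')^2$ simplifies to $x\le\sinh x$. Hence $\sqrt\psi$ is subadditive. For $x\ge0$ and $c\ge1$, we have
\begin{equation}\label{eq:psi}
c\psi(x)\le\psi(cx)\le c^2\psi(x),\qquad x-1\le\psi(x)\le x,\qquad \psi(-x)\ge\psi(x).
\end{equation}
Since $1\le\lambda\le\ln(ed)$ and $\psi(1)>1/3$, it follows that
\begin{equation}\label{eq:Phibounds}
\frac{v\lambda}{3k^2}\le\Phi\le\frac{v\lambda}{k}.
\end{equation}

\subsection{Binomial estimates}

Let $\KL(\theta\|p)=\theta\ln\frac\theta p+(1-\theta)\ln\frac{1-\theta}{1-p}$. For $0<\theta\le1$ and $0<p<1$,
\begin{equation}\label{eq:KL}
\KL(\theta\|p)=\int_p^\theta\frac{\theta-y}{y(1-y)}\,dy=\theta\,\psi\Big(\ln\frac\theta p\Big)+B(p),
\end{equation}
where $B(p)=\int_p^\theta\frac{\theta-y}{1-y}\,dy\ge0$.

Let $1\le\alpha\le m$ be integers and $\theta=\alpha/m$. We use the standard estimate~\cite[Section 11.1]{ct}
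\begin{equation}\label{eq:type}
\Pr[\Bin(m,p)=\alpha]\ge\frac{e^{-m\KL(\theta\|p)}}{m+1}.
\end{equation}
We also use the Chernoff bound: $e^{-m\KL(\theta\|p)}$ bounds $\Pr[\Bin(m,p)\ge\alpha]$ from above if $p\le\theta$, and $\Pr[\Bin(m,p)\le\alpha]$ if $p\ge\theta$.

\begin{lemma}\label{lem:radius}
For $0<\theta<\theta'\le1$, there is a $p\in(\theta,\theta')$ such that
\[
\KL(\theta\|p)=\KL(\theta'\|p)\le\tfrac12\big(\varphi(\theta')-\varphi(\theta)\big)^2.
\]
\end{lemma}

\begin{lemma}\label{lem:rate}
Let $\theta=\alpha/m$ as above and $I(p)=m\KL(\theta\|\min\{p,\theta\})$. Then
\[
\frac{e^{-I(p)}}{m+1}\le\Pr[\Bin(m,p)\ge\alpha]\le e^{-I(p)}.
\]
Moreover, for $0<p\le q\le1$,
\[
\sqrt{I(p)}-\sqrt{I(q)}\le\sqrt\alpha\Big(\sqrt{\psi(\ln(q/p))}+\sqrt2\,\big(\varphi(q)-\varphi(p)\big)\Big).
\]
\end{lemma}

All omitted proofs are given in the appendices.

\subsection{Disjunct matrices}

A binary matrix $\cM$ with $n$ columns is \emph{$u$-disjunct} if, for every $S\subseteq[n]$ with $|S|\le u$ and every $x\notin S$, some row contains $x$ and is disjoint from $S$. We write $\cM\odot S$ for the Boolean sum of the columns in $S$.

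\begin{theorem}[{\cite[Corollary 3]{bui}; see also~\cite{npr}}]\label{thm:inner}
For $1\le u\le n$, there is a $u$-disjunct matrix $\cM$ with $n$ columns and $\poly(u,\ln n)$ rows. Any column can be generated, and any $S$ with $|S|\le u$ can be recovered from $\cM\odot S$, in time $\poly(u,\ln n)$.
\end{theorem}

We denote the recovery procedure by $\decode(\cM,\cdot)$. It returns $\emptyset$ if it fails or exceeds its time bound.

\section{Problem definitions}\label{sec:def}

\begin{definition}
A \emph{$(d,u)$-family} $D$ consists of pairwise disjoint complexes $D_1,\dots,D_s\subseteq[n]$, where $s\ge0$ and $\sum_a|D_a|\le d$, with thresholds $1\le u_a\le\min\{u,|D_a|\}$. A pool $S$ \emph{activates} $D_a$ if $|S\cap D_a|\ge u_a$. It is positive if it activates some complex. The family is \emph{classical} if $u_a=|D_a|$ for all $a$.
\end{definition}

No test distinguishes a complex of threshold one from its items taken as separate complexes. We therefore require such complexes to be singletons. We often refer to a complex by its index.

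A scheme is given $n$, $d$ and $u$, and must output all complexes and their thresholds. Let $t_k(n,d,u)$ be the least worst-case number of tests of a deterministic $k$-stage scheme for $(d,u)$-families. Define $t_k^{\cl}(n,d,r)$ likewise for classical $(d,r)$-families. A randomized scheme must succeed with probability at least $2/3$ on each family, and its tests are also counted in the worst case.

The following standard argument explains why we assume disjointness.

\begin{proposition}\label{prop:overlap}
Let $2\le u<d$. If two complexes of threshold $u$ may overlap, then every randomized scheme needs at least $\frac23\binom{d-1}{u-1}-1$ tests, whatever the number of stages.
\end{proposition}

We now define our main quantity. Give each item an independent uniform \emph{arrival time} in $[0,1]$. Let $\tau_a$ be the time at which the $u_a$th item of $D_a$ arrives. The variables $\tau_a$ are independent, and $\Pr[\tau_a\le p]=\Pr[\Bin(|D_a|,p)\ge u_a]$. For a nonempty subfamily $F$ and $a\in F$, put
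\[
X(F)=\min_{b\in F}\tau_b,\qquad w_a(F)=\Pr[\tau_a=X(F)].
\]
The numbers $w_a(F)$ are positive and sum to one. Removing other complexes from $F$ cannot decrease $w_a(F)$.

\begin{definition}\label{def:peel}
The \emph{peeling} of $D$ at level $L\ge0$ is the sequence
\[
F_0=D,\qquad F_i=\{a\in F_{i-1}: w_a(F_{i-1})<e^{-L}\}.
\]
The least $L\ge0$ for which $F_k=\emptyset$ is denoted by $L_k(D)$. Its maximum over $(d,u)$-families is $L_k(d,u)$, and its maximum over classical $(d,r)$-families is $L_k^{\cl}(d,r)$.
\end{definition}

By monotonicity, $F_k=\emptyset$ exactly when $L\ge L_k(D)$. The peeling is constant after $d$ steps, so $L_k(D)=L_d(D)$ for $k\ge d$.

For example, let $D$ consist of $d-u$ singletons and one complex of size and threshold $u$. That complex is activated first with probability $1/\binom du$. Hence $L_1(d,u)\ge\ln\binom du$, and by Theorem~\ref{thm:lower} below, one stage requires $\binom du/(3d)$ tests.

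A \emph{circuit} is a minimal positive pool, that is, a $u_a$-subset of some $D_a$. A pool \emph{isolates} $a$ if it contains exactly $u_a$ items of $D_a$ and activates no other complex.

\begin{lemma}\label{lem:isolate}
Choose $p\in[0,1]$ uniformly, and let $G$ be the set of items that arrive by time $p$. Then $G$ isolates $a$ in $F$ with probability at least $w_a(F)/(d+1)$. Consequently, for $b\in D\setminus F$,
\[
\Pr[\tau_b<X(F)]\le(d+1)\sup_{0<p<1}\Pr[\tau_b\le p]\Pr[X(F)>p].
\]
\end{lemma}

\section{Proposed scheme for disjoint complexes}\label{sec:scheme}

\subsection{Encoding procedure}

Fix $L\ge0$, and put $N=\lceil6d^3\ln n\rceil$ and $h=\lceil2N(d+1)e^L\rceil$. The following matrix takes the place of the generalized disjunct matrix in~\cite{bkce}.

\begin{lemma}\label{lem:outer}
There is an $h\times n$ binary matrix $\cG$ with the following properties, for every $(d,u)$-family $F$ and every $a\in F$.
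\begin{enumerate}
\item If $w_a(F)\ge e^{-L}$, then at least $N$ rows isolate $a$.
\item If at least $N$ rows isolate $a$, then any two items of $D_a$ lie together in one of these rows.
\end{enumerate}
\end{lemma}

Let $\cM$ be the matrix in Theorem~\ref{thm:inner}. In each stage, let $G_i$ be row $i$ of $\cG$ with the items of all previously reported complexes removed. We test $G_i$ and call the outcome $y_i$. We also test $G_i\setminus S$ for every row $S$ of $\cM$. The vector $\overline{\mathbf y}_i$ has a 1 in position $S$ exactly when $G_i\setminus S$ is negative.

\subsection{Decoding procedure}

Algorithm~\ref{alg} decodes one stage. It first extracts a circuit from every isolating row. It then reports a complex only if the complex has supplied enough circuits to guarantee that none of its items is missing.

\begin{algorithm}
\caption{Decoding procedure for one stage}\label{alg}
\begin{algorithmic}[1]
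\State Start with an empty multiset $K$.
\For{each $i\in[h]$ with $y_i=1$}
\State $Y=\decode(\cM,\overline{\mathbf y}_i)$.
\State If $1\le|Y|\le u$ and $\cM\odot Y=\overline{\mathbf y}_i$, add $Y$ to $K$.\label{step:check}
\EndFor
\State Split $K$ into the connected components of its intersection graph.
\State For each component with at least $N$ members, report their union as a complex and their common size as its threshold.
\end{algorithmic}
\end{algorithm}

\subsection{Decoding complexity}

\begin{theorem}\label{thm:upper}
Each stage of the scheme uses $e^L\poly(d,\ln n)$ tests and is decoded in time $e^L\poly(d,\ln n)$. The scheme reports only true complexes. It reports all complexes of a $(d,u)$-family $D$ within $k$ stages whenever $L_k(D)\le L$. If $n=d$, then $O(e^Ld^5\ln d)$ tests per stage suffice.
\end{theorem}

Repeating each test $z$ times within its stage and taking majorities tolerates $\lfloor(z-1)/2\rfloor$ erroneous outcomes. This costs the same factor $z$ as in~\cite{bkce}.

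\section{Lower bound for disjoint complexes}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $D$ be a $(d,u)$-family with $L_k(D)>0$. A randomized $k$-stage scheme that identifies every relabeling of every subfamily of $D$ uses at least $e^{L_k(D)}/(3d)$ tests. The same holds if the scheme only has to output a maximal negative pool.
\end{theorem}

\section{Instantiations}\label{sec:inst}

\subsection{Generalized complex group testing}

\begin{theorem}\label{thm:gen}
With $\Phi$ as in~\eqref{eq:Phi}, we have
\[
\frac\Phi{48}-O(\ln d)\le L_k(d,u)\le O(\Phi+\ln d)
\]
and
\begin{equation}\label{eq:pi}
L_k(d,u)\le\frac{\pi^2d}{4k^3}+\ln(4d^4).
\end{equation}
Along any sequence of parameters with $\Phi\gg\ln d$, the following hold.
\begin{enumerate}
\item[(a)] If $uk\ll d$, then $L_k(d,u)\sim\Phi$.
\item[(b)] If $uk\ge d$ and $k\to\infty$, then $L_k(d,u)\sim\pi^2d/(4k^3)$.
\end{enumerate}
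\end{theorem}

\begin{corollary}\label{cor:gen}
We have $\ln t_k(n,d,u)=\Theta(\Phi+\ln(d\ln n))$. If $\Phi\gg\ln(d\ln n)$, then (a) and (b) hold with $\ln t_k(n,d,u)$ in place of $L_k(d,u)$. The same statements hold for randomized schemes.
\end{corollary}

\subsection{Classical complex group testing}

\begin{theorem}\label{thm:cl}
With $E$ as in~\eqref{eq:E}, we have
\[
\Big(\frac{E^{1/k}}{300}-1\Big)\ln d\le L_k^{\cl}(d,r)\le2E^{1/k}\ln(ed).
\]
\end{theorem}

\begin{corollary}\label{cor:cl}
We have $\ln t_k^{\cl}(n,d,r)=\Theta(E^{1/k}\ln d+\ln(d\ln n))$. The same holds for randomized schemes.
\end{corollary}

\subsection{Number of stages for a given number of tests}

\begin{corollary}\label{cor:poly}
Let $C$ be a sufficiently large constant and $n\le2^d$. The least number of stages in which $d^C$ tests identify disjoint complexes is
\begin{itemize}
\item $\Theta(u)$ for GCmplxGT with $u\le\ln d$;
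\item $\Theta(\sqrt{u\ln d})$ for GCmplxGT with $\ln d\le u\le d^{0.6}$;
\item $\Theta((d/\ln d)^{1/3})$ for GCmplxGT with $u\ge d^{2/3}\ln^{1/3}d$;
\item $\Theta(1+\ln r)$ for CCmplxGT.
\end{itemize}
The implied constants depend on $C$, and the lower bounds allow randomization.
\end{corollary}

\begin{corollary}\label{cor:mat}
Let $d$ be sufficiently large and $T\ge d^{10}$. With $T$ independence queries per round, the optimal number of rounds for finding a basis of a partition matroid on $d$ elements is $\Theta(1+(d/\ln T)^{1/3})$. If $\ln d\ll\ln T\ll d$, it is
\[
(1+o(1))\Big(\frac{\pi^2d}{4\ln T}\Big)^{1/3}.
\]
This holds for both deterministic and randomized query algorithms.
\end{corollary}

\begin{thebibliography}{99}
\bibitem{dorfman} R. Dorfman, ``The detection of defective members of large populations,'' \emph{Ann. Math. Statist.}, vol. 14, 1943.
\bibitem{damaschke} P. Damaschke, ``Threshold group testing,'' in \emph{General Theory of Information Transfer and Combinatorics}, Springer, 2006.
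\bibitem{torney} D. C. Torney, ``Sets pooling designs,'' \emph{Ann. Comb.}, vol. 3, 1999.
\bibitem{bkce} T. V. Bui, M. Kuribayashi, M. Cheraghchi, and I. Echizen, ``Efficient and error-tolerant schemes for non-adaptive complex group testing and its application in complex disease genetics,'' arXiv:1904.00349, 2019.
\bibitem{cfh} H.-B. Chen, H.-L. Fu, and F. K. Hwang, ``An upper bound of the number of tests in pooling designs for the error-tolerant complex model,'' \emph{Optim. Lett.}, vol. 2, 2008.
\bibitem{kuw} R. M. Karp, E. Upfal, and A. Wigderson, ``The complexity of parallel search,'' \emph{J. Comput. Syst. Sci.}, vol. 36, 1988.
\bibitem{kps} S. Khanna, A. Putterman, and J. Song, ``On the parallel complexity of finding a matroid basis,'' in \emph{FOCS}, 2025.
\bibitem{abm} H. Abasi, N. H. Bshouty, and H. Mazzawi, ``Non-adaptive learning of a hidden hypergraph,'' arXiv:1502.04137, 2015.
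\bibitem{cds} D. Chakrabarty, A. Dudeja, and D. Saulpic, ``Randomized algorithms for learning partitions with near optimal query complexity in constant rounds,'' arXiv:2608.02176, 2026.
\bibitem{bhw} E. Balkanski, O. Hanguir, and S. Wang, ``Learning low degree hypergraphs,'' in \emph{COLT}, 2022.
\bibitem{ct} T. M. Cover and J. A. Thomas, \emph{Elements of Information Theory}, 2nd ed., Wiley, 2006.
\bibitem{bui} T. V. Bui, M. Kuribayashi, T. Kojima, R. Haghvirdinezhad, and I. Echizen, ``Efficient (nonrandom) construction and decoding for non-adaptive group testing,'' \emph{J. Inf. Process.}, vol. 27, 2019.
\bibitem{npr} H. Q. Ngo, E. Porat, and A. Rudra, ``Efficiently decodable error-correcting list disjunct matrices and applications,'' in \emph{ICALP}, 2011.
\bibitem{dsc} P. Diaconis and L. Saloff-Coste, ``Logarithmic Sobolev inequalities for finite Markov chains,'' \emph{Ann. Appl. Probab.}, vol. 6, 1996.
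\end{thebibliography}

\appendix

\section{Omitted proofs in Sections~\ref{sec:pre} and~\ref{sec:def}}

\subsection{Proof of Lemma~\ref{lem:radius}}

For $0<\beta<1$, let $g(x)=x\ln x$ and
\[
J(x,y)=\beta g(x)+(1-\beta)g(y)-g(\beta x+(1-\beta)y).
\]
We first show that
\begin{equation}\label{eq:lsi}
J(x^2,y^2)\le\tfrac12(x-y)^2\qquad\text{for }x,y\ge0.
\end{equation}
This is a weak form of the two-point logarithmic Sobolev inequality~\cite{dsc}, and it has a short direct proof. By symmetry and continuity, assume $x\ge y>0$. With $\rho=x/y$,
\[
-\frac{\partial}{\partial y}J(x^2,y^2)=y\cdot2(1-\beta)\ln(1-\beta+\beta\rho^2).
\]
The factor after $y$ vanishes at $\rho=1$, and its derivative in $\rho$ is
\[
\frac{4\beta(1-\beta)\rho}{1-\beta+\beta\rho^2}\le2\sqrt{\beta(1-\beta)}\le1.
\]
Hence $-\frac\partial{\partial y}J(x^2,y^2)\le y(\rho-1)=x-y$. Since $J(x^2,x^2)=0$, integration gives~\eqref{eq:lsi}.

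By continuity, the two divergences in the lemma are equal at some point $p=\beta\theta+(1-\beta)\theta'$ with $0<\beta<1$. Their common value is
\[
\beta\KL(\theta\|p)+(1-\beta)\KL(\theta'\|p)=J(\theta,\theta')+J(1-\theta,1-\theta').
\]
By~\eqref{eq:lsi}, this is at most half the squared distance between the points $(\sqrt{1-\theta},\sqrt\theta)$ and $(\sqrt{1-\theta'},\sqrt{\theta'})$. These points are joined by an arc of the unit circle of length $\varphi(\theta')-\varphi(\theta)$.\qed

\subsection{Proof of Lemma~\ref{lem:rate}}

The first claim follows from~\eqref{eq:type}, the Chernoff bound and monotonicity in $p$.

For the second claim, we may assume $q\le\theta$. Indeed, capping $p$ and $q$ at $\theta$ preserves the left side and does not increase the right side. By~\eqref{eq:KL}, $\sqrt{I(p)/\alpha}$ is the Euclidean norm of
\[
\Big(\sqrt{\psi(\ln(\theta/p))},\ \sqrt{B(p)/\theta}\Big).
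\]
Between $p$ and $q$, the first coordinate changes by at most $\sqrt{\psi(\ln(q/p))}$, by subadditivity. For the second coordinate and $p<\theta$, we have $|B'(p)|=\frac{\theta-p}{1-p}$ and $B(p)\ge\frac{(\theta-p)^2}{2(1-p)}$. Therefore
\[
\Big|\frac{d}{dp}\sqrt{B(p)/\theta}\Big|\le\frac1{\sqrt{2\theta(1-p)}}\le\frac1{\sqrt{2p(1-p)}}=\sqrt2\,\varphi'(p).
\]
The triangle inequality completes the proof.\qed

\subsection{Proof of Proposition~\ref{prop:overlap}}

Let $D_1=[d-1]$ and $D_2=A\cup\{d\}$, where $A$ is a uniformly random $(u-1)$-subset of $[d-1]$. The outcome of a pool $S$ differs from its outcome under $D_1$ alone only if $S\cap[d-1]=A$. Fix the coins of a scheme with $t$ tests, and run it on $D_1$ alone. At most $t$ choices of $A$ alter this run, and its output is correct for at most one other choice. The success probability is thus at most $(t+1)/\binom{d-1}{u-1}$.\qed

\subsection{Proof of Lemma~\ref{lem:isolate}}

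Suppose that $F$ has $m\le d$ items. Given their order of arrival, $p$ is equally likely to fall in each of the $m+1$ gaps. If $a$ is activated first and $p$ falls in the gap just after $\tau_a$, then $G$ isolates $a$. For the second claim, apply the first to $F\cup\{b\}$, and note that isolating $b$ implies $\tau_b\le p<X(F)$.\qed

\section{Omitted proofs in Section~\ref{sec:scheme}}

\subsection{Proof of Lemma~\ref{lem:outer}}

Draw the rows independently as in Lemma~\ref{lem:isolate}. Fix $F$ and $a$. If $w_a(F)\ge e^{-L}$, the number of rows isolating $a$ is binomial with mean at least $2N$. It is less than $N$ with probability at most $e^{-N/4}\le n^{-6d}$.

For the second property, fix two distinct items of $D_a$. Their existence implies $u_a\ge2$. Condition on the set of indices of the rows that isolate $a$. By symmetry, these rows meet $D_a$ in independent uniform $u_a$-subsets. Each subset contains both items with probability at least $2/d^2$. Thus the property fails for this pair with probability at most $e^{-2N/d^2}\le n^{-6d}$.

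A family is described by at most $d$ triples (item, complex, threshold), so there are at most $(nd^2+1)^d\le n^{4d}$ families. Each contributes at most $d+\binom d2\le d^2$ events. The total failure probability is at most $d^2n^{-2d}\le1/4$.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Assume that all earlier reports are correct, and let $F$ be the family of unreported complexes. The outcomes of the current stage are exactly those that $F$ would give if no items were removed from $\cG$.

If $G_i$ isolates a complex, it contains a unique circuit $Y$. The pool $G_i\setminus S$ is then negative exactly when $S$ meets $Y$. So $\overline{\mathbf y}_i=\cM\odot Y$, and $Y$ is added to $K$.

Conversely, suppose that $Y$ passes Step~\ref{step:check}, and let $x\in Y$. Suppose that some circuit $Y'\subseteq G_i$ avoids $x$. Then some row $S$ of $\cM$ contains $x$ and avoids $Y'$. In position $S$, the vector $\cM\odot Y$ has a 1 and $\overline{\mathbf y}_i$ has a 0, a contradiction. Hence $x$ belongs to every circuit in $G_i$. This is impossible if $G_i$ activates two complexes or contains more than $u_a$ items of some $D_a$. Since $G_i$ is positive, it is therefore isolating.

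Thus $K$ consists of one circuit for each isolating row, and every component lies inside one complex $D_a$. If a component has at least $N$ members, then at least $N$ rows isolate $a$. Whenever that many rows isolate $a$, the second property in Lemma~\ref{lem:outer} shows that their circuits form a single component with union $D_a$. So every report is correct. By the first property, every $a$ with $w_a(F)\ge e^{-L}$ is reported.

Let $F_0,F_1,\dots$ be the peeling of $D$ at level $L$. Suppose that $F\subseteq F_{i-1}$ before stage $i$. Every $a\in F\setminus F_i$ has $w_a(F)\ge w_a(F_{i-1})\ge e^{-L}$, so it is reported in that stage. By induction, all complexes unreported after stage $k$ lie in $F_k$, which is empty if $L_k(D)\le L$.

There are $h=O(e^Ld^4\ln n)$ rows, and each costs $\poly(d,\ln n)$ tests and time. The components are found in time $h\cdot\poly(d,\ln n)$, since the circuits involve at most $d$ distinct items. For $n=d$, take $\cM$ to be the identity matrix.\qed

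\section{Omitted proof in Section~\ref{sec:lower}}

Fix $0\le L<L_k(D)$, so that the peeling at level $L$ has $F_k\ne\emptyset$. Let $\sigma$ be a uniformly random permutation of $[n]$. Fix the coins of a scheme with $t$ tests. We may assume that it makes at most $t$ tests on every sequence of answers, consistent or not.

Consider the \emph{hybrid run}, in which stage $i$ is answered according to the family $\sigma(D\setminus F_i)$. Call a test in this run \emph{bad} if its answer differs from its outcome under $\sigma(D)$.

The tests of stage $i$ depend only on the restriction of $\sigma$ to the items of $D\setminus F_{i-1}$. Condition on this restriction, and let $S$ be one of these tests. Let $Z$ be the set of items of $F_{i-1}$ that $\sigma$ maps into $S$. Given its size, $Z$ is a uniform subset of the items of $F_{i-1}$. It therefore has the distribution of the first $|Z|$ arrivals among those items, with $|Z|$ independent of the arrival times.

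If $S$ is bad, then $Z$ activates a complex of $F_i$ and none of $F_{i-1}\setminus F_i$. In that case the first activated complex of $F_{i-1}$ belongs to $F_i$. So $S$ is bad with probability at most
\[
\sum_{a\in F_i}w_a(F_{i-1})\le de^{-L}.
\]
Summing over the stages, the expected number of bad tests is at most $tde^{-L}$.

We have $D\setminus F_i\subseteq D\setminus F_k\subseteq D$ for $i\le k$. Hence, if no test is bad, the runs on $\sigma(D)$ and $\sigma(D\setminus F_k)$ both coincide with the hybrid run.

No output is correct for both families. This is clear for identification. It also holds for maximal negative pools: such a pool for $\sigma(D\setminus F_k)$ contains all items of $\sigma(F_k)$, so it is positive for $\sigma(D)$. Averaging over $\sigma$ and the coins gives $\frac23+\frac23\le1+tde^{-L}$. Letting $L$ tend to $L_k(D)$ proves Theorem~\ref{thm:lower}.\qed

\section{Omitted proofs in Section~\ref{sec:inst}}

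\subsection{Upper bounds in Theorem~\ref{thm:gen}}\label{app:upper}

Put $\ell=\ln(4d^4)$. Fix a $(d,u)$-family $D$ and a level $L$ with $\ell<L<L_k(D)$. It suffices to bound $L$. We assign a density to each layer of the peeling and show that consecutive densities must be far apart.

\subsubsection{Layers and their densities}
Let $\Lambda_i=F_i\setminus F_{i+1}$ for $0\le i<k$, and let $\Lambda_k=F_k$. All layers are nonempty, because $F_k\neq\emptyset$ and every nonempty $F$ has a complex with $w_a(F)\ge1/d$. Write $X_i=X(\Lambda_i)$. If $X_i<X_{i-1}$, then the first activated complex of $F_{i-1}$ lies in $F_i$. Hence
\begin{equation}\label{eq:inv}
\Pr[X_i<X_{i-1}]\le de^{-L}\qquad(1\le i\le k).
\end{equation}

Let $M_i$ be the number of items in $\Lambda_i$. Then $\sum_iM_i\le d$ and $M_i+1\le d$. The fraction of positive sets among the $j$-subsets of these items is nondecreasing in $j$. Let $\alpha_i\ge1$ be the least $j$ for which this fraction is at least $1/2$, and put $\theta_i=\alpha_i/M_i$. By~\eqref{eq:type},
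\begin{equation}\label{eq:early}
\Pr[X_i\le p]\ge\frac1{2d}\,e^{-M_i\KL(\theta_i\|p)}.
\end{equation}

Now condition on two independent events: $X_i\le p$, and exactly $\alpha_{i-1}$ items of $\Lambda_{i-1}$ arrive by time $p$. The items of the two layers that arrive by time $p$ do so in uniformly random order. With probability at least $1/d$, the last of them belongs to $\Lambda_{i-1}$. Given this, the other $\alpha_{i-1}-1$ items from $\Lambda_{i-1}$ form a uniform subset. That subset is negative with probability at least $1/2$, and then $X_i<X_{i-1}$. Together with~\eqref{eq:type} and~\eqref{eq:inv}, this gives
\begin{equation}\label{eq:late}
e^{-M_{i-1}\KL(\theta_{i-1}\|p)}\Pr[X_i\le p]\le2d^3e^{-L}.
\end{equation}
Taking $p=\theta_{i-1}$ in~\eqref{eq:late} and $p=\theta_i$ in~\eqref{eq:early}, we obtain
\begin{equation}\label{eq:order}
\Pr[X_i\le\theta_{i-1}]\le2d^3e^{-L}<\frac1{2d}\le\Pr[X_i\le\theta_i].
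\end{equation}
In particular, $\theta_0<\theta_1<\dots<\theta_k$. Put $\gamma_i=\varphi(\theta_i)-\varphi(\theta_{i-1})$.

\subsubsection{Using the total size}
Apply~\eqref{eq:early} and~\eqref{eq:late} at the point $p$ that Lemma~\ref{lem:radius} gives for $\theta_{i-1}$ and $\theta_i$. This yields
\[
L-\ell\le\tfrac12(M_{i-1}+M_i)\gamma_i^2.
\]
Divide by $\gamma_i^2$ and sum over $1\le i\le j$. By convexity,
\[
d\ge(L-\ell)\sum_{i=1}^j\gamma_i^{-2}\ge(L-\ell)\frac{j^3}{\varphi(\theta_j)^2}.
\]
Therefore
\begin{equation}\label{eq:A}
L-\ell\le\frac{\pi^2d\,\theta_j}{4j^3}\qquad(1\le j\le k).
\end{equation}
The case $j=k$ proves~\eqref{eq:pi}. By~\eqref{eq:Phibounds}, it also proves all the upper bounds when $uk\ge d$. From now on, assume $uk<d$, so that $v=u$.

\subsubsection{Using the thresholds with few stages}
Let $q_i=\max\{\theta_i,u/(d+u)\}$. We claim that
\[
\Pr[X_i\le q_{i-1}]\le2d^3e^{u-L}.
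\]
If $q_{i-1}=\theta_{i-1}$, this follows from~\eqref{eq:order}. Otherwise $\Pr[X_{i-1}>q_{i-1}]\ge(1+u/d)^{-d}\ge e^{-u}$, and the claim follows from~\eqref{eq:inv} and independence.

On the other hand, condition on the set of items of $\Lambda_i$ that arrive by time $q_i$. If this set is positive, it contains a circuit of at most $u$ items. All of them arrive by time $q_{i-1}$ with probability at least $(q_{i-1}/q_i)^u$. By~\eqref{eq:order}, we get $\Pr[X_i\le q_{i-1}]\ge(q_{i-1}/q_i)^u/(2d)$.

Comparing the two bounds gives $L\le\ell+u+u\ln(q_i/q_{i-1})$. Average over $i$, and use $\ln(1+d/u)\le\lambda+\ln k$ and~\eqref{eq:psi}:
\begin{equation}\label{eq:C}
L\le\ell+u+\frac uk\ln\Big(1+\frac du\Big)\le\Phi+3u+\ell.
\end{equation}
By~\eqref{eq:Phibounds}, $u\le3k^2\Phi/\lambda$. So~\eqref{eq:C} proves $L=O(\Phi+\ln d)$ for $k=1$. It also proves the upper bound in (a) for bounded $k$, since $\lambda\to\infty$ there.

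\subsubsection{Using the thresholds with many stages}
By~\eqref{eq:order}, some $b\in\Lambda_i$ satisfies $\Pr[\tau_b\le\theta_i]\ge1/(2d^2)$ and $\Pr[\tau_b\le\theta_{i-1}]\le2d^3e^{-L}$. Apply Lemma~\ref{lem:rate} with $m=|D_b|$ and $\alpha=u_b$. Its first part gives $I(\theta_i)\le\ell$ and $I(\theta_{i-1})\ge L-\ell$. Its second part then gives
\[
\sqrt L-2\sqrt\ell\le\sqrt u\Big(\sqrt{\psi(\ln(\theta_i/\theta_{i-1}))}+\sqrt2\,\gamma_i\Big).
\]
Let $1\le j<k$, and average over $j<i\le k$. Since $\sqrt\psi$ is concave and $\sqrt2\sum_i\gamma_i\le3$,
\begin{equation}\label{eq:B}
\sqrt L-2\sqrt\ell\le\sqrt{u\,\psi\Big(\frac{\ln(1/\theta_j)}{k-j}\Big)}+\frac{3\sqrt u}{k-j}.
\end{equation}

We may assume $L-\ell\ge\Phi$, as otherwise there is nothing to prove. Then~\eqref{eq:A} and~\eqref{eq:Phibounds} give $\theta_j\ge\frac4{3\pi^2}(j/k)^3\frac{uk}d$, so
\[
\ln(1/\theta_j)\le\lambda+2+3\ln(k/j).
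\]
Substitute this in~\eqref{eq:B}. Using~\eqref{eq:psi} and $\sqrt u\le k\sqrt{3\Phi/\lambda}$, we obtain
\[
\sqrt L\le2\sqrt\ell+\frac k{k-j}\Big(1+\frac{2+3\ln(k/j)}\lambda+\frac6{\sqrt\lambda}\Big)\sqrt\Phi.
\]
For $k\ge2$, the choice $j=\lfloor k/2\rfloor$ proves $L=O(\Phi+\ln d)$. In case (a) with $k\to\infty$, the choice $j=\lceil k/\lambda\rceil$ proves $L\le(1+o(1))\Phi$. Every sequence has a subsequence on which $k$ is bounded or tends to infinity, so the upper bound in (a) holds in general.\qed

\subsection{Lower bounds in Theorem~\ref{thm:gen}}

\begin{lemma}\label{lem:chain}
Let $D$ be partitioned into nonempty subfamilies $\Lambda_0,\dots,\Lambda_k$. Suppose that $\Pr[\tau_b<X(\Lambda_{i-1})]\le e^{-L}$ whenever $1\le i\le j\le k$ and $b\in\Lambda_j$. Then $L_k(D)\ge L$.
\end{lemma}

\begin{proof}
Peel at a level below $L$. If $F_{i-1}$ contains $\Lambda_{i-1},\dots,\Lambda_k$, then every $b\in\Lambda_i\cup\dots\cup\Lambda_k$ has $w_b(F_{i-1})\le e^{-L}$, and so belongs to $F_i$. By induction, $F_k\ne\emptyset$.\qed
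\end{proof}

\subsubsection{Equal thresholds}
Let $c\ge1$ and $\nu$ be integers with $\max\{2,k\}\le\nu\le u$ and $4ck\nu\le d$. Put
\[
x=\frac1k\ln\frac d{4ck\nu},\qquad m_k=\nu,\qquad m_{i-1}=\lceil e^xm_i\rceil.
\]
Let $\Lambda_i$ consist of $c$ complexes of size $m_i$ and threshold $\nu$. We have $m_0\le e^{kx}(\nu+k)\le2\nu e^{kx}$, so there are at most $c(k+1)m_0\le d$ items.

Put $\theta_i=\nu/m_i$, so that $\theta_i\ge e^x\theta_{i-1}$. Fix $b\in\Lambda_j$ with $j\ge i$, and fix $0<p<1$. The numbers $y_1=\max\{0,\ln(\theta_j/p)\}$ and $y_2=\max\{0,\ln(p/\theta_{i-1})\}$ satisfy $y_1+y_2\ge x$. By the Chernoff bound, \eqref{eq:KL} and~\eqref{eq:psi},
\[
\Pr[\tau_b\le p]\Pr[X(\Lambda_{i-1})>p]\le e^{-\nu(\psi(y_1)+c\psi(y_2))}.
\]
The Cauchy--Schwarz inequality and the subadditivity of $\sqrt\psi$ give
\[
\psi(y_1)+c\psi(y_2)\ge\frac c{c+1}\Big(\sqrt{\psi(y_1)}+\sqrt{\psi(y_2)}\Big)^2\ge\frac c{c+1}\psi(x).
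\]
Lemmas~\ref{lem:isolate} and~\ref{lem:chain} now yield
\begin{equation}\label{eq:low}
L_k(d,u)\ge\frac c{c+1}\,\nu\,\psi\Big(\frac1k\ln\frac d{4ck\nu}\Big)-\ln(d+1).
\end{equation}

For the general lower bound, take $c=1$ and $\nu=\lfloor v/12\rfloor$. If $\nu\ge\max\{2,k\}$, then $\nu\ge v/24$ and $x\ge\lambda/k$. So~\eqref{eq:low} gives $L_k(d,u)\ge\Phi/48-\ln(d+1)$. Otherwise $v<24k$. Then $\Phi\le24\ln(ed)$ by~\eqref{eq:Phibounds}, and the bound is trivial.

In case (a), we have $\lambda\to\infty$. We also have $u/k\to\infty$, by~\eqref{eq:Phibounds} and $\Phi\gg\ln d$. Take $\nu=u$ and $c=\lceil\lambda\rceil$. Then $kx=\lambda-1-\ln(4c)\sim\lambda$, and~\eqref{eq:low} with~\eqref{eq:psi} gives $L_k(d,u)\ge(1-o(1))\Phi$.

\subsubsection{Equal sizes}
In case (b), fix $0<\eta<\pi/4$. Put $m=\lfloor d/(k+1)\rfloor\le u$ and $\gamma=(\pi/2-2\eta)/k$. For $0\le i\le k$, let $\Lambda_i$ be a single complex of size $m$ and threshold
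\[
m\theta_i=\lceil m\sin^2(\eta+i\gamma)\rceil.
\]
Denote its activation time by $\tau_i$. Since $d/k^3\to\infty$, we have $1/m\ll\gamma$. Hence the thresholds eventually exceed one, the $\theta_i$ stay in a compact subinterval of $(0,1)$, and $\varphi(\theta_i)-\varphi(\theta_{i-1})\sim\gamma$ uniformly in $i$.

On that subinterval, the integral in~\eqref{eq:KL} gives
\[
\KL(\theta\|p)=(2+o(1))\big(\varphi(\theta)-\varphi(p)\big)^2
\]
uniformly as $|\theta-p|\to0$. For $p\in[\theta_{i-1},\theta_i]$, the Chernoff bound therefore gives
\[
\Pr[\tau_i\le p]\Pr[\tau_{i-1}>p]\le e^{-m\KL(\theta_i\|p)-m\KL(\theta_{i-1}\|p)}\le e^{-(1-o(1))m\gamma^2}.
\]
For $p$ outside this interval, the final bound follows by applying the Chernoff bound to one factor at the nearer endpoint. Replacing $\tau_i$ by $\tau_j$ with $j>i$ can only decrease the product. By Lemmas~\ref{lem:isolate} and~\ref{lem:chain},
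\[
L_k(d,u)\ge(1-o(1))\Big(\frac\pi2-2\eta\Big)^2\frac d{k^3}-\ln(d+1).
\]
Since $\eta$ is arbitrary, (b) follows.\qed

\subsection{Proof of Theorem~\ref{thm:cl}}

In a classical family, $\Pr[\tau_a\le p]=p^{|D_a|}$.

\subsubsection{Upper bound}
Suppose that the peeling at level $L$ has $F_k\ne\emptyset$. Let $m_i$ be the smallest size of a complex in $F_i$. For $1\le i\le k$, let $b\in F_i$ have size $m_i$, and choose $p$ with $p^{m_{i-1}}=m_i/(d+m_i)$. The family $F_{i-1}$ has at most $d/m_{i-1}$ complexes, so
\[
e^{-L}>w_b(F_{i-1})\ge p^{m_i}(1-p^{m_{i-1}})^{d/m_{i-1}}\ge\big(e(1+d/m_i)\big)^{-m_i/m_{i-1}}.
\]
Thus $L\le2(m_i/m_{i-1})\ln(ed/m_i)$. Multiply these $k$ inequalities. Since $m\ln(ed/m)$ is increasing on $[1,d]$ and $m_k\le r$,
\[
L^k\le2^km_k\ln(ed/m_k)\ln^{k-1}(ed)\le2^kE\ln^k(ed).
\]

\subsubsection{Lower bound}
Put $\kappa=E^{1/k}/150$. We may assume $\kappa\ge2$, since otherwise the bound is negative. Note that $E\le r\le d$. Define
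\[
\rho_i=\Big\lceil\frac{\kappa k}{k-i}\Big\rceil\quad(1\le i<k),\qquad\rho_k=\Big\lceil\frac{\kappa r}E\Big\rceil,\qquad m_i=\rho_1\cdots\rho_i,
\]
with $m_0=1$. The factors $k/(k-i)$ increase with $i$, and their product over $1\le i<k$ is $k^k/k!\le e^{k-1}$. So the first $i$ of them have product at most $e^i$. It follows that
\begin{equation}\label{eq:sizes}
m_i\le(2e\kappa)^i\le d^{i/k}\quad(i<k),\qquad m_k\le(2e\kappa)^k\frac rE\le\frac r{27}.
\end{equation}

For $1\le i\le k$, put $g_i=\lfloor\sqrt{d/m_i}\rfloor$, and let $\Lambda_{i-1}$ consist of $\rho_ig_i$ complexes of size $m_{i-1}$. Let $\Lambda_k$ be one complex of size $m_k$. Every $\rho_i$ is at least 2, so the number of items is at most
\[
m_k+\sum_{i=1}^k\sqrt{dm_i}\le m_k+\tfrac72\sqrt{dm_k}<d.
\]

Let $b$ have size at least $m_i$. The probability of $\tau_b<X(\Lambda_{i-1})$ is largest when the size equals $m_i$. In that case, the substitution $y=\tau_b^{m_{i-1}}$ shows that it equals
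\[
\int_0^1\rho_iy^{\rho_i-1}(1-y)^{\rho_ig_i}\,dy=\binom{\rho_i(1+g_i)}{\rho_i}^{-1}\le(1+g_i)^{-\rho_i}\le\Big(\frac d{m_i}\Big)^{-\rho_i/2}.
\]
By~\eqref{eq:sizes}, $\rho_i\ln(d/m_i)\ge\kappa\ln d$ for $i<k$. Also, $\rho_k\ln(d/m_k)\ge(\kappa r/E)\ln(ed/r)=\kappa\ln(ed)$. Lemma~\ref{lem:chain} gives $L_k^{\cl}(d,r)\ge\frac\kappa2\ln d=\frac1{300}E^{1/k}\ln d$.\qed

\subsection{Proofs of the corollaries}

\subsubsection{Corollaries~\ref{cor:gen} and~\ref{cor:cl}}
Let $t$ be the optimal number of tests, deterministic or randomized. Let $L$ be $L_k(d,u)$ or $L_k^{\cl}(d,r)$, as appropriate. Our scheme needs only $\min\{k,d\}$ stages, so Theorems~\ref{thm:upper} and~\ref{thm:lower} give
\[
L-\ln(3d)\le\ln t\le L+O(\ln(d\ln n)).
\]
There are at least $\max\{2^d,n+1\}$ families of singletons. Hence $2^t\ge\frac23\max\{2^d,n+1\}$, and $\ln t=\Omega(\ln(d\ln n))$. Now apply Theorems~\ref{thm:gen} and~\ref{thm:cl}.\qed

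\subsubsection{Corollary~\ref{cor:poly}}
In each of the first three cases, let $k_0$ be the stated expression rounded up. Substitution in~\eqref{eq:Phi} gives $\Phi=\Theta(\ln d)$ at $k=k_0$, so $k_0$ stages suffice.

The product $k\Phi$ is nonincreasing in $k$, because $v$ and $\lambda$ are nonincreasing and $\psi(x)/x$ is increasing. Thus $\Phi=\Omega((k_0/k)\ln d)$ for $k\le k_0$. By Corollary~\ref{cor:gen}, a budget of $d^C$ tests forces $k=\Omega(k_0/C)$.

In the classical case, $r/(1+\ln r)\le E\le r$, so $1+\ln E=\Theta(1+\ln r)$. By Corollary~\ref{cor:cl}, $\lceil1+\ln E\rceil$ stages suffice, and the budget forces $E^{1/k}=O(C)$.\qed

\subsubsection{Corollary~\ref{cor:mat}}
Take $n=u=d$. The bases are the maximal negative pools. By Theorem~\ref{thm:upper} and~\eqref{eq:pi}, the whole matroid is identified in $k$ rounds with
\[
O(d^9\ln d)\cdot\exp\big(\pi^2d/(4k^3)\big)
\]
queries per round. This gives both upper bounds.

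Conversely, suppose that $k\le d$ rounds suffice. Theorem~\ref{thm:lower} gives $\ln T\ge L_k(d,d)-\ln(3d^2)$. By Theorem~\ref{thm:gen} and~\eqref{eq:Phibounds}, $d/k^3=O(\ln T)$, which is the first lower bound.

Finally, let $\ln d\ll\ln T\ll d$, fix $0<\varepsilon<1$, and take $k=\lfloor(1-\varepsilon)(\pi^2d/(4\ln T))^{1/3}\rfloor$. Theorem~\ref{thm:gen}(b) gives $L_k(d,d)\sim(1-\varepsilon)^{-3}\ln T$. This eventually exceeds $\ln T+\ln(3d^2)$, so $k$ rounds do not suffice.\qed

\end{document}
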